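# A Dichotomy for Freight Car Dispatching on Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the freight car dispatching problem of Engels and Schrader, a table of substitutions specifies the exchange rates at which car types may serve a demand. They introduced totalizable substitutions in order to bound the fractionality of the linear relaxation. We ask which tables can be dispatched optimally when the railway is a tree, and show that the same notion gives the answer. Let the table be fixed and the numbers of cars be given in binary. If the table is totalizable, the problem is polynomial on networks of bounded treewidth. Otherwise it is NP-complete already on a hub with radial lines, with distances as costs and without time restrictions. A single line suffices if some cyclic sequence of exchanges has a rate which is neither an integer nor the reciprocal of an integer. As a by-product, path-like integer programs are NP-hard with coefficients of absolute value at most 3, which improves the previous bound of 8.

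*Keywords:* transportation, dispatching, generalized flow, complexity, treewidth, integer programming

## 1. Introduction

A cargo railway has to send its empty cars to customers at small total cost. Customers often accept several car types, but not always one for one: two small cars may be needed in place of a large one. Engels and Schrader [5] model this *dispatching problem* (DP) as an integral generalized flow problem. They call the substitutions *totalizable* if the demands can be rescaled so that each car type has the same worth for every customer who accepts it. The linear relaxation then has bounded fractionality. The integral problem, however, is NP-complete even for such substitutions.

Their reduction stores a Boolean formula in the train connections. A railway, in contrast, may have a very simple shape. It is therefore natural to ask which substitution tables become tractable when the railway is a tree, or close to one. We answer this question for every fixed table, with the numbers of cars written in binary. Unless P = NP, the tractable tables are exactly the totalizable ones.

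After the definitions below, we show in Section 2 that a sequence of rounding operations on a single integer can decide satisfiability. Section 3 explains how any table which is not totalizable performs such operations along a track. In Section 4 we deduce that each such table is NP-complete on trees. It is NP-complete on a single line if some cycle of exchanges has rate $p/q$ with coprime $p,q\ge2$. Section 5 solves (DP) for totalizable tables in time $|I|^{O(\omega)}$ on networks of treewidth $\omega$. Under the Exponential Time Hypothesis (ETH) this exponent is optimal up to a logarithmic factor, unless all exchanges are one for one.

Earlier results on such graphs do not classify the sets of exchange rates. Integral generalized maximum flow has a pseudo-polynomial algorithm on series-parallel graphs [1]. Integer programming with small coefficients is NP-hard for bounded treewidth [6], and we borrow from such reductions the idea of producing large numbers by repeated multiplication. With large coefficients, two variables per inequality suffice for hardness [10]. The closest work is that of Briański, Lassota, Pekárková, Pilipczuk and Reuter [2]. They prove NP-hardness for *path-like* programs, in which each variable is confined to two consecutive equations, with coefficients bounded by 8, and they ask about smaller coefficients. McFarland [11] notes that their rows may have more than two nonzero entries. We lower the bound to 3, and in inequality form our programs have two nonzero entries per row.

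A *table* $\mathcal S$ specifies which car types $t$ are *accepted* by which demand types $\tau$. It gives each such pair a positive rational *valency* $v(t,\tau)$, the amount of demand covered by one car. The table is fixed throughout, and hidden constants may depend on it. By $\Lambda$ we denote a common denominator of its valencies.

An instance $I$ consists of a *network*, which is a digraph with nonnegative arc costs, and of supplies and demands located at its nodes. Supply $s_i$ holds $n_i\in\mathbb N$ cars of type $t_i$. Demand $d_j$ has type $\tau_j$ and size $n_j\in\mathbb N$. They *match* if $\tau_j$ accepts $t_i$ and $d_j$ can be reached from $s_i$, and then $r_{ij}$ is the cost of a cheapest path. This covers the timetables of [5], as we may join each supply by an arc to each demand which it reaches in time. Treewidth refers to the underlying undirected graph.

In a *track network* every edge can be used in both directions at the same cost, so that $r_{ij}$ is a distance. A *line* is a track network which is a path. A *spider* is a tree consisting of lines with one common end, the *hub*.

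A *dispatching* assigns numbers $n_{ij}\ge0$ to the matching pairs and has cost $\sum r_{ij}n_{ij}$. It is *LP-feasible* if

$$\sum\nolimits_j n_{ij}=n_i\quad\text{for all supplies }s_i,\tag{1}$$

$$\sum\nolimits_i v(t_i,\tau_j)\,n_{ij}\le n_j\quad\text{for all demands }d_j,\tag{2}$$

and *feasible* if it is also integral. (DP) asks for a feasible dispatching of minimal cost. Its decision version (DDP) asks whether a given cost can be met, and clearly belongs to NP.

The table is *totalizable* if there are positive rationals $v(t)$ and $w(\tau)$ with $w(\tau)v(t,\tau)=v(t)$ for all accepted pairs. An *exchange* is a triple $(t,\tau,t')$ in which $\tau$ accepts both $t$ and $t'$. Its *rate* is $v(t,\tau)/v(t',\tau)$. A *walk* is a sequence of exchanges, each starting with the car type at which the previous one ends. Its rate is the product of their rates. The following criterion is the usual one for scaling a generalized network to a classical one (cf. [8]).

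**Lemma 1.** *A table is totalizable if and only if every closed walk has rate 1.*

Proof: In a totalizable table the exchange $(t,\tau,t')$ has rate $v(t)/v(t')$, so the product telescopes. Conversely, choose a root in each class of car types connected by walks, and let $v(t)$ be the rate of a walk from $t$ to its root. This is well defined, and $v(t)/v(t,\tau)$ has the same value for all $t$ accepted by $\tau$. Take this value as $w(\tau)$. □

In the application of [5] there are small and large cars and three demand types. These accept only small cars, only large cars, or two small cars per large one. This table is totalizable. If a large car may also stand in for one small car at the first demand type, a closed walk of rate 2 appears, and the table is no longer totalizable.

## 2. Complexity of Rounding Chains

A *chain* is a sequence of *steps* $(m_i;a_i,b_i)$, $1\le i\le N$, with integers $m_i\ge1$ and $a_i\le b_i$. A *solution* consists of integers $x_0,\dots,x_N$ with $x_0=x_N=0$ and

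$$x_i\in m_i\mathbb Z,\qquad a_i\le x_i-x_{i-1}\le b_i\qquad(1\le i\le N).\tag{3}$$

In a *$(p,q)$-chain* every $m_i$ is a power of $p$ or a power of $q$.

Following [2], we store a truth assignment in the last base-$q$ digits of a multiple of a large power of $p$, so that it can be restored by rounding. The reduction in [2] checks a clause with a second counter, which causes its larger coefficients. We check the clause by rounding alone.

**Theorem 2.** *For fixed coprime $p,q\ge2$, it is NP-complete to decide whether a $(p,q)$-chain has a solution.*

Proof: Consider a 3-SAT formula with $n$ variables. Let $Q$ be the least power of $p$ with $Q\ge q^n$, and let $P=p^2Q\ge4Q$. We say that the $k$-th variable is true *at* an integer $x$ if $x\bmod q^k<q^{k-1}$, that is, if the $k$-th last base-$q$ digit of $x$ is zero. A literal of this variable is then true at $x$ if and only if

$$(x-c)\bmod m<\theta.$$

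Here $m=q^k$, and $(c,\theta)$ is $(0,q^{k-1})$ for the positive literal and $(q^{k-1},q^k-q^{k-1})$ for the negative one.

The chain starts with the step $(P;0,Pq^n-1)$. It selects a number $Py$ with $0\le y<q^n$. Since $P$ is coprime to $q$, these numbers represent all residues modulo $q^n$, and hence all truth assignments.

For a literal we use the two steps

$$(m;\,-c-m+1,\,-c),\qquad(Q;\,c+\theta,\,c+\theta+Q-1).$$

Suppose they start from $x\in Q\mathbb Z$, and let $\delta=(x-c)\bmod m$. The first step has the unique outcome $x-c-\delta$. The second has as its unique outcome the least multiple of $Q$ which is at least $x+\theta-\delta$. Since $|\theta-\delta|<Q$, this is $x+Q$ if the literal is true at $x$, and $x$ otherwise.

For a clause we use the steps of its three literals, followed by $(P;-3Q,-Q)$. Suppose they start from $x\in P\mathbb Z$. The literals lead to $x+jQ$ with $0\le j\le3$. Until the first increase, each literal is evaluated at $x$ itself. Thus $j\ge1$ if and only if the clause is true at $x$. The last step needs a multiple of $P$ in

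$$[\,x+(j-3)Q,\ x+(j-1)Q\,].$$

As $P\ge4Q$, the only candidate is $x$, and it lies in this interval if and only if $j\ge1$. Hence the steps of a clause return $x$ if the clause is true at $x$, and have no outcome otherwise.

We append these steps for every clause and finish with $(1;-Pq^n,0)$, which allows the return to zero. The chain has polynomial size, and it has a solution if and only if the formula is satisfiable. □

**Corollary 3.** *Deciding whether $Ax=b$, $l\le x\le u$ has an integral solution is NP-complete for path-like integer matrices $A$ with entries of absolute value at most 3. The same holds for systems $Ax\le b$ with such entries in which every row involves only two consecutive variables.*

Proof: Take $p=3$ and $q=2$. To express $x\in2^k\mathbb Z$, halve $x$ exactly $k$ times and then double it $k$ times, using a new integer variable and one equation each time. Continue with the resulting copy of $x$. Powers of 3 are treated in the same way.

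Every constraint now links two consecutive variables of one sequence, and the first and last variable are fixed to zero. This gives the second claim. For the first, write each difference constraint of (3) as an equation with its own bounded slack variable. □

## 3. Track Network Model

Our instances are built from a tree whose nodes are supplies. Its edges are tracks of length 3, which we call *segments*. Each segment has a left end and a right end. Let $t$ and $t'$ be the car types at these ends. We place demands of two kinds on the segment, each with a *price* $\lambda$.

- A *two-sided* demand has a type $\sigma$ which accepts $t$ and $t'$. Its price is $\lambda=1/(v(t,\sigma)+v(t',\sigma))$. It lies at distance $2-\lambda v(t,\sigma)$ from the left end, and hence at distance $2-\lambda v(t',\sigma)$ from the right end.
- A *one-sided* demand has a type which accepts $t$ but not $t'$. Its price is zero, and it lies at distance 2 from the left end.

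Multiplication by a constant makes all distances integral. We call an LP-feasible dispatching *tight* if every demand receives cars only from the ends of its segment, and (2) holds with equality for all two-sided demands.

**Lemma 4.** *Every LP-feasible dispatching costs at least $c_0=2\sum_i n_i-\sum_j\lambda_jn_j$. Equality holds if and only if it is tight.*

Proof: Let $s_i$ match $d_j$. If $s_i$ is an end of the segment of $d_j$, then $r_{ij}+\lambda_jv(t_i,\tau_j)=2$. Otherwise $r_{ij}>3$. By (1), the cost minus $c_0$ equals

$$\sum_{i,j}\big(r_{ij}+\lambda_jv(t_i,\tau_j)-2\big)n_{ij}+\sum_j\lambda_j\Big(n_j-\sum_iv(t_i,\tau_j)n_{ij}\Big).$$

All terms are nonnegative, and they all vanish exactly for tight dispatchings. □

We read a tight dispatching as a computation. Each segment is given *reference loads* $(A,B)$. If it takes $A+x$ cars from its left end and $B-x'$ cars from its right end, we call $x$ its *input* and $x'$ its *output*. Unless stated otherwise, a supply holds the sum of the reference loads adjacent to it. Condition (1) then says that the output of a segment is the input of the next one. At a leaf of the tree, it says that the input or output is zero.

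Let $W$ be a large multiple of $\Lambda$. The *plain segment* of an exchange $(t,\sigma,t')$ has reference loads $(W,W)$ and one two-sided demand of type $\sigma$ and size $(v(t,\sigma)+v(t',\sigma))W$. Tightness means $x'=\rho x$, where $\rho$ is the rate of the exchange. For an integral dispatching, $x$ and $x'$ must both be integers.

A *block* is a row of segments. In the next lemma, the possible outputs of a block are those attained by integral tight dispatchings within it, for $W$ sufficiently large.

**Lemma 5.** *Suppose the table has a closed walk of rate $p/q>1$ in lowest terms. Then there are a car type $t$ and positive integers $\kappa,K$ with $\kappa\mid K$ and $\kappa\Lambda<K$ for which the following blocks exist. Each begins and ends with type $t$, and for an input $x\in\kappa\mathbb Z$ its possible outputs are as stated.*

*(i) Shift$(z)$, for $z\in\mathbb Z$: the output is $x+z$.*

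*(ii) Nonneg and Nonpos: the output is $x$ if $x\ge0$ or $x\le0$, respectively, and there is none otherwise.*

*(iii) Sub$(L)$, for a positive multiple $L$ of $\kappa\Lambda$: the outputs are the multiples of $\kappa$ in $[x-L,x]$.*

*(iv) Test$(m)$, for $m=p^\mu q^\nu$: the output is $x$ if $Km\mid x$, and there is none otherwise.*

*The last block has $O(1+\mu+\nu)$ segments, and the others have at most two.*

Proof: Consider the bipartite graph of accepted pairs, and the component containing the given walk. We claim that it contains car types $t,t'$ and demand types $\sigma,\tau$ such that $\sigma$ accepts $t$ and $t'$, $\tau$ accepts $t$, and

$$\rho':=\frac{v(t,\tau)}{v(t',\tau)}<\rho:=\frac{v(t,\sigma)}{v(t',\sigma)}.$$

Here we put $\rho'=0$ if $\tau$ does not accept $t'$. If the component is not complete bipartite, it contains an induced path $t',\sigma,t,\tau$, which will do. If it is complete, the rate of some exchange must depend on its demand type, since otherwise all closed walks would have rate 1. This proves the claim.

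(i) Take two plain segments of $(t,\sigma,t)$ and add $z$ cars to the supply between them.

(ii) Take one segment with type $t$ at both ends and a two-sided demand of type $\sigma$ and size $v(t,\sigma)W$. With reference loads $(0,W)$ it passes exactly the inputs in $[0,W]$. With $(W,0)$ it passes exactly those in $[-W,0]$.

(iii) Let $g$ be the least positive integer for which $g\rho$, $g\rho'$ and $g\rho'/\rho$ are integers. Put

$$\kappa=g(1-\rho'/\rho),\qquad c=gL/\kappa.$$

Then $\kappa$ and $\rho\kappa$ are positive integers, and $c$ is a multiple of $g\Lambda$. Take the plain segments of $(t,\sigma,t')$ and $(t',\sigma,t)$. Add to the first a demand of type $\tau$ and size $v(t,\tau)c$, which is one-sided if $\rho'=0$ and two-sided otherwise. Change the reference loads of this segment to $(W,W+\rho'c)$.

Suppose the new demand takes $s$ cars from the left, where $0\le s\le c$. In both cases it takes $\rho'(c-s)$ cars from the right. The demand of type $\sigma$ takes $W+x-s$ cars from the left and $W-\rho(x-s)$ from the right. So the first segment has output $\rho(x-s)+\rho's$, and the second has output $x-\kappa s/g$.

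Since $\rho x$ is an integer, all loads are integral if and only if $s$, $\rho s$, $\rho's$ and $\rho's/\rho$ are integers, that is, if and only if $s\in g\mathbb Z$. This gives the stated outputs.

(iv) By adding a connecting walk and its reverse, we obtain a closed walk $C$ of rate $\gamma=p/q$ which starts at $t$. The integer inputs which remain integral along all plain segments of $C$ form a group $d\mathbb Z$ with $d\ge1$. Put $e=\kappa\Lambda$.

The block consists of the plain segments of the following walk. Traverse $C$ forwards $\nu+e+1$ times and equally often backwards. Then traverse it backwards $\mu+e$ times and equally often forwards. The output equals the input, and all loads are integral if and only if

$$\gamma^jx\in d\mathbb Z\qquad\text{for }-(\mu+e)\le j\le\nu+e.$$

As $p$ and $q$ are coprime, this means $d(pq)^em\mid x$.

Let $K=\operatorname{lcm}(\kappa,d(pq)^e)$. Then $K\ge2^e>\kappa\Lambda$. No prime occurs in $\kappa$ with exponent above $e$, so $\operatorname{lcm}(\kappa,d(pq)^em)=Km$. For $x\in\kappa\mathbb Z$, the condition is therefore $Km\mid x$. □

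The size of $W$ matters only for the nonnegativity of loads and supplies. Consider a row of blocks with input zero. Each segment increases the quantities above by at most a constant factor and an additive term $O(|z|)$ or $O(L)$. Hence a number $W$ whose bit length is polynomial in the description of the row exceeds all of them. We use such a $W$ below.

## 4. Complexity of Dispatching on Trees and Lines

We first allow many lines to meet in a hub. For this we use the following problem, which is NP-complete [7, SP12]:

> Given positive integers $M_1,\dots,M_{2n}$ with even sum $M$, decide whether exactly $n$ of them have sum $M/2$.

**Theorem 6.** *For every fixed table which is not totalizable, (DDP) is NP-complete on spiders.*

Proof: By Lemma 1, and after reversing the walk if necessary, Lemma 5 applies. Let $\mu\ge0$ be least such that $H=Kp^\mu>\kappa\Lambda M$. Let $L_0$ be the least multiple of $\kappa\Lambda$ with $L_0\ge H$, so that $L_0<2H$. Put $L_i=\kappa\Lambda M_i$ for $1\le i\le2n$.

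The $i$-th line runs from a leaf to the hub. It begins with

$$\text{Shift}(H),\quad\text{Sub}(L_0),\quad\text{Test}(p^\mu).$$

The input is zero, so the possible outputs are $0$ and $H$. The line continues with

$$\text{Sub}(L_i),\quad\text{Nonneg},\quad\text{Shift}(L_i-H),\quad\text{Nonpos},\quad\text{Shift}(H-L_i).$$

After the subtraction, the possible values are the multiples of $\kappa$ in $[-L_i,0]\cup[H-L_i,H]$. The remaining blocks pass exactly the values in $[0,H-L_i]$. Thus the possible outputs of the line are $0$ and $H-L_i$.

Let $T=nH-\kappa\Lambda M/2$, and give the hub $2nW-T\ge0$ cars of type $t$. Condition (1) at the hub says that the outputs of the lines add up to $T$. Hence an integral tight dispatching exists if and only if some index set $J$ satisfies

$$(|J|-n)H=\kappa\Lambda\Big(\sum_{i\in J}M_i-M/2\Big).$$

The right side is smaller than $H$ in absolute value, so the equation holds if and only if both sides vanish. By Lemma 4, the required $n$ numbers exist if and only if some feasible dispatching costs at most $c_0$. The instance has polynomial size. □

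If the rate of the walk is not an integer, the hub can be avoided.

**Theorem 7.** *If a fixed table has a closed walk of rate $p/q$ with coprime $p,q\ge2$, then (DDP) is NP-complete on lines.*

Proof: We may assume $p>q$. Given a $(p,q)$-chain, replace each step $(m_i;a_i,b_i)$ by

$$\text{Shift}(Kb_i),\quad\text{Sub}(L_i),\quad\text{Test}(m_i),$$

where $L_i$ is the least positive multiple of $\kappa\Lambda$ with $L_i\ge K(b_i-a_i)$. Then $L_i<K(b_i-a_i+1)$.

On input $Kx_{i-1}$ with $x_{i-1}\in\mathbb Z$, the possible outputs are the multiples of $Km_i$ between $K(x_{i-1}+b_i)-L_i$ and $K(x_{i-1}+b_i)$. These are precisely the numbers $Kx_i$ with $x_i$ as in (3). The two leaves enforce $x_0=x_N=0$. So an integral tight dispatching exists if and only if the chain has a solution. Lemma 4 and Theorem 2 complete the proof. □

For example, two car types are enough for hardness on a line if a large car replaces two small cars for one kind of cargo and three for another.

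In [5] it is assumed that all supply can be disposed. Both theorems remain true under this assumption. Extend the track by length 3 beyond a leaf, and place there large demands of price zero for all car types used. The proof of Lemma 4 shows that no dispatching of cost $c_0$ uses them.

Our blocks also give a converse to the fractionality bound of [5].

**Corollary 8.** *A table is totalizable if and only if there is a positive integer $\beta$ such that every instance with an LP-feasible dispatching has a cheapest one with all values in $\frac1\beta\mathbb Z$.*

Proof: For totalizable tables this is shown in [5]. Otherwise take the line consisting of Shift$(1)$, the plain segments of $k$ backward traversals of $C$, and Sub$(\kappa\Lambda)$. Without integrality the last block can subtract any number in $[0,\kappa\Lambda]$, so a tight dispatching exists. By Lemma 4, every cheapest LP-feasible dispatching is tight. It therefore contains the value $W-(q/p)^k$, whose denominator is $p^k$. □

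## 5. Optimal Dispatchings for Totalizable Tables

Now let the table be totalizable. After scaling, all $v(t)$ and $w(\tau)$ are integers. Let $U$ be the least common multiple of the $v(t)$. As in [5], we pass to a classical flow problem by counting a car of type $t$ as $v(t)$ units. However, we keep the shape of the given network $G$.

The flow network $N$ contains one copy $G_t$ of $G$ for each car type $t$, with infinite capacities and with costs divided by $v(t)$. Supply $s_i$ provides $v(t_i)n_i$ units at its location in $G_{t_i}$. Each demand $d_j$ has a node of its own. This node has an incoming arc from the location of $d_j$ in each $G_t$ with $t$ accepted by $\tau_j$. It also has an outgoing arc of capacity $w(\tau_j)n_j$ to a common sink, which absorbs all units. The new arcs have cost zero.

We call a feasible flow *whole* if, for each $t$, its values on all arcs with tail in $G_t$ are multiples of $v(t)$. Routing along cheapest paths turns a feasible dispatching into a whole flow of the same cost. Conversely, path decomposition in each $G_t$ turns a whole flow into a feasible dispatching of no larger cost. So it suffices to find a cheapest whole flow.

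If $N$ has no feasible flow, the instance is infeasible. Otherwise we compute an integral minimum cost flow $f^*$. Let $m$ be the number of arcs of $N$. The next lemma adapts the proximity argument of Cook, Gerards, Schrijver and Tardos [3].

**Lemma 9.** *If a whole flow exists, then some cheapest whole flow $f$ satisfies $|f(a)-f^*(a)|<mU$ for all arcs $a$.*

Proof: Choose a cheapest whole flow $f$ with $\|f-f^*\|_1$ minimal. The circulation $f-f^*$ is a positive combination of at most $m$ signed incidence vectors of simple cycles, each agreeing in sign with $f-f^*$.

Suppose such a vector $\chi$ has coefficient at least $U$. Then $f^*+U\chi$ and $f-U\chi$ lie between $f^*$ and $f$ on every arc, so both are feasible. The optimality of $f^*$ shows that $\chi$ has nonnegative cost. Hence $f-U\chi$ is a cheapest whole flow closer to $f^*$, a contradiction. All coefficients are therefore smaller than $U$. □

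**Theorem 10.** *For every fixed totalizable table, (DP) can be solved in time $|I|^{O(\omega)}$ on networks of treewidth at most $\omega$, where $\omega\ge1$.*

Proof: A tree decomposition of $G$ of width $O(\omega)$ can be computed within this time [4]. Replace each node in each bag by all its copies, and add the sink to every bag. For each demand, attach a bag containing its node, the copies of its location, and the sink. This is a decomposition of $N$ of width $O(\omega)$. We make it nice, with every arc introduced exactly once and an empty root bag [4].

We search for $\delta=f-f^*$. On an arc $a$, we allow those integers $\delta(a)$ with $|\delta(a)|<mU$ for which $f^*(a)+\delta(a)$ meets the bounds and the divisibility condition of $a$. By Lemma 9, we need a cheapest circulation with allowed values.

A state of a bag lists, for each of its nodes, the net outflow of $\delta$ on the arcs introduced so far. For each state we store the least cost of attaining it with all forgotten nodes balanced. A new node has entry zero. For a new arc we try all allowed values. A node can be forgotten only with entry zero. At a join we add the states and the costs of the two children.

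All entries have absolute value at most $m^2U$. So there are $(2m^2U+1)^{O(\omega)}$ states per bag, whatever the numbers of cars. The root yields an optimal $\delta$ or shows that none exists. □

We call a table *uniform* if every exchange has rate 1. Then (2) only bounds the number of cars at each demand. After rounding these bounds down, (DP) is an ordinary transportation problem.

For all other tables the exponent in Theorem 10 is unlikely to be removable. Bin packing with $k$ bins and unary numbers is W[1]-hard with parameter $k$. Under ETH it has no algorithm of running time $h(k)|I|^{o(k/\log k)}$ for any computable $h$ [9].

**Theorem 11.** *For every fixed table which is not uniform, deciding whether a feasible dispatching exists is W[1]-hard with the treewidth $\omega$ of the (directed) network as parameter, even for unary numbers. Under ETH it cannot be decided in time $h(\omega)|I|^{o(\omega/\log\omega)}$ for any computable $h$.*

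Proof: There is an exchange $(t,\tau,t')$ with $\alpha\,v(t,\tau)=\beta\,v(t',\tau)$ for coprime integers $\alpha>\beta\ge1$. All arcs of our network lead from a supply to a demand. A *switch* is a demand of type $\tau$ and size $\Lambda\alpha\,v(t,\tau)$, together with a supply of $(\Lambda-1)\alpha$ cars of type $t$ which can go nowhere else. By coprimality, the remaining room can be filled exactly in only two ways: with $\alpha$ cars of type $t$, or with $\beta$ cars of type $t'$. A *toggle* consists of a left and a right switch and a supply of $\beta$ cars of type $t'$ joined to both.

Let items $M_1,\dots,M_n$ and $k$ bins of size $B$ be given. By adding unit items we may assume $\sum_iM_i=kB$. For each item $i$ and bin $j$, take a row of $M_i$ toggles. We add the following supplies of type $t$.

- Between consecutive toggles of a row there is one *link car*. It is joined to the right switch of the first toggle and the left switch of the second.
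- Item $i$ has one *item car*, joined to the first left switch of each of its $k$ rows.
- Bin $j$ has a *pool* of $(\alpha-1)B$ cars, joined to all left switches of its rows.
- A further pool of $(k-1)\big((\alpha-1)kB+n\big)$ cars is joined to all right switches.

There are $k^2B$ toggles, and these supplies hold $\alpha k^2B$ cars in total. Hence the total valency of all cars equals the total size of all demands. Every feasible dispatching therefore fills each switch exactly.

Suppose a feasible dispatching sends the car of item $i$ into its row for bin $j$. The first left switch of that row then takes no car of type $t'$. So the cars of type $t'$ fill the right switch, and the link car must go to the next left switch. This continues along the row. Each of its $M_i$ left switches takes $\alpha-1$ cars from the pool of bin $j$. Thus the item cars define a packing.

Conversely, any packing fills every bin exactly. Serve the chosen rows as just described. In all other rows, send the cars of type $t'$ to the left switches. Fill each right switch with the following link car, if there is one, and with cars from the further pool. This disposes all supply.

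Deleting the $k+1$ pools leaves a forest, so $\omega\le k+2$. Both claims now follow from [9]. □

Together, Theorems 6, 10 and 11 classify all tables.

**Corollary 12.** *Let the table be fixed and the numbers of cars be given in binary.*

*(i) If the table is uniform, (DP) is polynomial on all networks.*

*(ii) If it is totalizable but not uniform, (DP) is polynomial for every fixed treewidth, and W[1]-hard with the treewidth as parameter.*

*(iii) If it is not totalizable, (DDP) is NP-complete already on spiders.*

For a single line the classification is not complete. Theorems 7 and 10 leave open the tables which are not totalizable but in which the rate of every closed walk is an integer or the reciprocal of one. Likewise, Corollary 3 leaves open the path-like programs with coefficients bounded by 2.

[1] K. Beygang, S.O. Krumke, C. Zeck, "Generalized Max Flow in Series-Parallel Graphs." Report in Wirtschaftsmathematik 125, TU Kaiserslautern, 2010.

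[2] M. Briański, A. Lassota, K. Pekárková, M. Pilipczuk, J. Reuter, "On Integer Programs That Look Like Paths." arXiv:2510.22430, 2025.

[3] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos, "Sensitivity theorems in integer linear programming." Mathematical Programming 34, 251–264, 1986.

[4] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh, "Parameterized Algorithms." Springer, 2015, Chapter 7.

[5] B. Engels, R. Schrader, "A Generalized Flow Network for Freight Car Dispatching." Preprint. Journal version: "Freight car dispatching with generalized flows." Networks 66, 33–39, 2015.

[6] R. Ganian, S. Ordyniak, "The complexity landscape of decompositional parameters for ILP." Artificial Intelligence 257, 61–71, 2018.

[7] M.R. Garey, D.S. Johnson, "Computers and Intractability: A Guide to the Theory of NP-Completeness." W.H. Freeman, 1979.

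[8] F. Glover, D. Klingman, "On the equivalence of some generalized network problems to pure network problems." Mathematical Programming 4, 269–278, 1973.

[9] K. Jansen, S. Kratsch, D. Marx, I. Schlotter, "Bin packing with fixed number of bins revisited." Journal of Computer and System Sciences 79, 39–49, 2013.

[10] J.C. Lagarias, "The computational complexity of simultaneous Diophantine approximation problems." SIAM Journal on Computing 14, 196–209, 1985.

[11] C. McFarland, "Totally Δ-Modular Tree Decompositions of Graphic Matrices for Integer Programming." arXiv:2602.01499, 2026.
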